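\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\lel}{\lessapprox}
\newcommand{\pt}{{\bar{\theta}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Higher Order and Optimal Approximation Rates for Gradient Flow Trained Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the $L_2(\Sd)$ error of fully connected networks of constant depth and width $m$, with all hidden layers trained by gradient flow, for targets of Sobolev smoothness $\alpha$. Welper proved such a bound for $\alpha<1/2$ under a coercivity hypothesis on the neural tangent kernel (NTK). In the same setting we more than double his exponent. For rectified power activations we obtain the rate $m^{-\alpha/(2d+4)}$ for every $\alpha>0$, without a hypothesis on the NTK. If a small lacunary series is added to a smooth activation and the output is centered and rescaled, gradient flow attains $m^{-2\alpha/(d-1)}$, for every $\alpha>0$ and $d \ge 2$. This is the classical rate in terms of the $m^2$ weights, and it cannot be improved. All upper bounds hold up to logarithmic factors.
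\end{abstract}

\tableofcontents

\section{Introduction}

Splines, wavelets and spherical polynomials with $N$ degrees of freedom approximate a function on the sphere with error
\begin{equation} \label{eq:classical}
  \|f_N - f\|_{L_2(\Sd)} \lesssim N^{-\alpha/(d-1)} \|f\|_{H^\alpha(\Sd)},
\end{equation}
provided that the order of the method is adapted to the smoothness $\alpha$. A network with at least two hidden layers of width $m$ has $N \sim m^2$ weights, so its benchmark is $m^{-2\alpha/(d-1)}$. We ask how much of this rate is retained if the weights are found by gradient flow from a random initial value.

Welper \cite[Theorem 2.1, Corollary 2.2]{W1} answered this question with the rate $m^{-r_0}$, where
\begin{align} \label{eq:old}
  r_0 & = \frac14 \, \frac{\alpha\gamma}{\beta(1+\gamma)-\alpha}, & 0 & < \alpha < \frac12, & 0 & < \gamma < 1-\alpha,
\end{align}
under the hypothesis that the NTK is coercive in $H^{-\beta}$. This exponent is smaller than both $\alpha/(8\beta-4\alpha)$ and $1/(24\beta-8)$.

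Under the same assumptions we prove the exponent $\alpha/(4\beta-4-2\alpha)$, for all $\alpha \le 2$. With activations adapted to the target, the same networks reach arbitrarily large exponents and the hypothesis on the NTK can be dropped. With a lacunary activation and a rescaled output they reach \eqref{eq:classical}, up to logarithms. In that case training needs only a logarithmic redundancy in the number of weights. The proof departs from \cite{W1} in three places.
\begin{enumerate}
  \item We measure the linearization error in a Sobolev norm $H^k$ and test it against the residual, which is much smaller in $H^{-k}$ than in $L_2$.
  \item These Sobolev bounds require control of every single neuron during training. We obtain it by showing that the trained weights are a Lipschitz function of the Gaussian initial weights.
  \item For the optimal rate we do not compare the empirical NTK with its limit. The derivatives of the network are products of features from two layers. One layer supplies a partition of unity with about $m$ patches and the other about $m$ local degrees of freedom on each patch.
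\end{enumerate}
The optimal rate is proven only with both modifications, the lacunary term and the rescaling. We do not know whether our exponents for the unscaled network are sharp.

\paragraph{Paper Organization} Section \ref{sec:main} states the results and Section \ref{sec:coercivity} the coercivity estimates behind them. The remaining main lemmas are collected in Section \ref{sec:overview}. Proofs follow in Section \ref{sec:proofs}, with auxiliary material in Section \ref{sec:supp}.

\paragraph{Literature Review}
\begin{itemize}
  \item \emph{Approximation:} See \cite{DHP} for a survey. Constructed networks attain classical rates in terms of the squared width, for ReLU \cite{LSYZ} and for smooth activations \cite{LWWZ}. Optimal rates for shallow networks with random inner weights are shown in \cite{FW}. Our sampling argument follows the leverage score analysis of random features in \cite{Bach}, the product construction is modeled on the partition of unity method \cite{MB}, and the lower bound is the argument of \cite{DHM}.

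  \item \emph{Optimization:} The NTK is due to \cite{JGH} and the centered, rescaled output to \cite{COB}. Tracking the distance to a reference weight is an idea from \cite{JT}. Stability of training by weak convexity is used in \cite{RK}. The spectrum of the full NTK is determined in \cite{BB} for ReLU and in \cite{HS} for activations with one singular point. Our concentration proof adapts the layerwise Wasserstein estimates of \cite{BT}. Weierstrass type activations have been tested empirically in \cite{Raubitzek}.

  \item \emph{Approximation and Optimization:} The closest results are \cite{W1}, its shallow predecessor \cite{GW}, and the gradient descent version \cite{W2}, which trains one layer and has an exponent below $\alpha/(8\beta)$ for $\alpha<1/2$. Width requirements from statistical learning can also be read as approximation rates, by balancing them against the error $t^{-\alpha/2\beta}$ of the kernel method at time $t$. For deep networks with smooth activations, \cite{Zhou1} bounds the distance to the kernel method by $t^2m^{-1/2}$, which corresponds to the exponent $\alpha/(8\beta+2\alpha)$; see \cite{Zhou2} for ReLU. For shallow networks, \cite{NM} corresponds to $\alpha/(6\beta-4\alpha)$ for $\alpha \le \beta$. None of these exponents exceeds $1/2$.
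\end{itemize}

\section{Main Result} \label{sec:main}

\subsection{Notations}

\begin{itemize}
  \item $D := d-1 \ge 1$. The sphere carries the uniform probability measure, $\|\cdot\|_\alpha$ is the $H^\alpha(\Sd)$ norm and $\dualp{\cdot,\cdot}$ the $L_2$ scalar product.
  \item $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms of an array, $\|\cdot\|$ is the operator norm, and $\odot$ the entrywise product.
  \item Generic constants $c$, $C$, and those in $\lesssim$ and $\sim$, may depend on dimension, depth, activation, smoothness indices and the ratios of the widths.
  \item $\tau$ is a confidence parameter with $\log m \le \tau \le m^{1/c}$, where $c$ and $m$ are sufficiently large. We write $a \lel b$ for $a \le \tau^C b$. For $\tau = \log m$, this hides logarithmic factors.
  \item An event holds \emph{with high probability (w.h.p.)} if it fails with probability $\lesssim e^{-\tau^2/C}$. This is preserved by union bounds over $m^C$ events and implies probability at least $1-e^{-\tau}$.
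\end{itemize}

\subsection{Setup}

\paragraph{Neural Networks}

We use the networks of \cite{W1}. For $x \in \Sd$ and widths $n_0 \sim \dots \sim n_L \sim m$, let
\begin{equation} \label{eq:network}
  \begin{aligned}
    \phi^0(x) & = Vx, & f^{\ell}(x) & = W^{\ell-1} \phi^{\ell-1}(x), \\
    \phi^\ell(x) & = n_\ell^{-1/2} \sigma(f^\ell(x)), & f_\theta(x) & = W^L \phi^L(x),
  \end{aligned}
\end{equation}
with $\ell = 1, \dots, L$. The matrix $V \in \real^{n_0 \times d}$ is fixed with $V^TV = I$. The row vector $W^L$ has i.i.d.\ Rademacher entries and is not trained. The trained weights $\theta = (W^0, \dots, W^{L-1})$ start from i.i.d.\ $\mathcal{N}(0,1)$ entries.

\paragraph{Activation Functions}

For an integer $k \ge 0$, we say that $\sigma$ has \emph{order $k$} if
\begin{equation} \label{eq:order}
  \sigma \in C^{k+1}, \quad \sigma^{(k+1)} \text{ is locally Lipschitz}, \quad |\sigma^{(k+2)}(z)| \lesssim (1+|z|)^C \text{ a.e.}
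\end{equation}
The activations in \cite{W1} have order $2$, the ELU has order $0$ and $z_+^s = \max\{z,0\}^s$ has order $s-2$. With $\cas z := \cos z + \sin z$, a \emph{lacunary activation} is a function
\begin{align} \label{eq:lacunary}
  \sigma(z) & = \sigma_0(z) + \epsilon \sum_{j=1}^\infty \frac{\cas(2^j z) - 1}{j^2 \, 2^{jp}}, & p & \ge 4, \quad p > \frac{d+1}{2}.
\end{align}
Here $p$ is an integer, $\epsilon>0$ is arbitrary and $\sigma_0 \in C^\infty$ has derivatives of polynomial growth, e.g.\ $\tanh$ or GELU. The function $\sigma$ does not depend on $m$. It belongs to $C^p$ and has order $p-2$.

\paragraph{Training}

With residual $\kappa = f_\theta - f$, the weights follow
\begin{equation} \label{eq:flow}
  \frac{d}{dt}\theta = - \nabla_\theta \, \frac12 \|\kappa\|_0^2.
\end{equation}
The right hand side is locally Lipschitz. The error is non-increasing and
\begin{equation} \label{eq:energy}
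  |\theta(t) - \theta(t')|^2 \le \tfrac12 |t-t'| \, \|\kappa(0)\|_0^2,
\end{equation}
so the flow exists for all times.

\paragraph{Neural Tangent Kernel}

Set $\Sigma^0(x,y) = x^Ty$. For a centered Gaussian process $G^\ell$ with covariance $\Sigma^{\ell-1}$, define
\begin{align*}
  \Sigma^\ell(x,y) & = \E\,\sigma(G^\ell(x))\sigma(G^\ell(y)), &
  \dot\Sigma^\ell(x,y) & = \E\,\sigma'(G^\ell(x))\sigma'(G^\ell(y)).
\end{align*}
The NTK of the layer $W^{L-1}$ is $\Gamma = \dot\Sigma^L\Sigma^{L-1}$, with integral operator $H$. It is \emph{coercive} if
\begin{align} \label{eq:coercive}
  \dualp{\mu, H\mu} & \gtrsim \|\mu\|_{-\beta}^2, & \mu & \in L_2(\Sd).
\end{align}
Since spherical harmonics diagonalize $H$, this is equivalent to the hypothesis of \cite{W1}.

\subsection{Result}

\begin{theorem} \label{th:general}
  Let the network \eqref{eq:network} be trained by \eqref{eq:flow} and assume:
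  \begin{enumerate}
    \item The activation has order $k \ge 0$.
    \item The NTK satisfies \eqref{eq:coercive}.
    \item The target is deterministic and $\|f\|_\alpha \le 1$ for some $0 < \alpha \le \min\{k+1, \beta\}$.
  \end{enumerate}
  Then $\beta > k$, and there is a $c$ such that for $m \ge c$ and $\log m \le \tau \le m^{1/c}$, with probability at least $1-e^{-\tau}$, for all $t>0$
  \begin{align*}
    \|\kappa(t)\|_0 & \le \tau^c \left[ t^{-\frac{\alpha}{2\beta}} + m^{-r} \right], &
    r & = \frac{\alpha}{2\,(2\beta - k - \min\{\alpha,k\})}.
  \end{align*}
\end{theorem}

Any other fixed bound for $\|f\|_\alpha$ changes only $c$. The setting of \cite{W1} is the case $k=2$, $\alpha<1/2$, in which $r = \alpha/(4\beta-4-2\alpha) > 2r_0$. The choice $\tau = m^\varepsilon$ gives a stretched exponential failure probability at an arbitrarily small cost in the exponent. Lemma \ref{lemma:kink} below verifies coercivity for common activations, with the following consequence.

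\begin{corollary} \label{cor:powers}
  Let $L \ge 2$, $\alpha>0$, $s = \lceil\alpha\rceil+1$ and $\sigma(z) = z_+^s$. If $\alpha \le 1$, the ELU may be used instead. For $f$, $m$, $\tau$ as above, with probability at least $1-e^{-\tau}$,
  \begin{align*}
    \|\kappa(t)\|_0 & \le \tau^c \, m^{-\frac{\alpha}{2d+4}}, & t & \ge m^{\frac{2s+d-2}{2d+4}}.
  \end{align*}
\end{corollary}

For the second theorem, we also consider the centered and rescaled network
\begin{align} \label{eq:scaled}
  F_\theta & = A\,(f_\theta - f_{\theta(0)}), & \frac{d}{dt}\theta & = -\nabla_\theta \, \frac12\|F_\theta - f\|_0^2.
\end{align}

\begin{theorem} \label{th:optimal}
  Let $d \ge 2$, $L \ge 2$, let $\sigma$ be a lacunary activation \eqref{eq:lacunary} and $0<\alpha\le p-1$. There is a $c$ such that for $m \ge c$ and $\log m \le \tau \le m^{1/c}$ the following holds.
  \begin{enumerate}
    \item For a deterministic target with $\|f\|_\alpha \le 1$, with probability at least $1-e^{-\tau}$, the flow \eqref{eq:flow} satisfies
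    \begin{align*}
      \|\kappa(t)\|_0 & \le \tau^c \left[ t^{-\frac{\alpha}{2p+d-3}} + m^{-\frac{\alpha}{2(p+d-1-\alpha)}} \right], & t & > 0.
    \end{align*}
    For $\alpha = p-1$ the last term is $m^{-\alpha/(2d)}$.
    \item Let $A \ge m^{2+4p/(d-1)}$. With probability at least $1-e^{-\tau}$, simultaneously for all $f$ with $\|f\|_\alpha \le 1$, the flow \eqref{eq:scaled} satisfies
    \begin{align*}
      \|F_{\theta(t)} - f\|_0 & \le \tau^c \, m^{-\frac{2\alpha}{d-1}}, & t & \ge 1.
    \end{align*}
  \end{enumerate}
\end{theorem}

The integer $p$ plays the role of a spline order: every $\alpha>0$ is covered by a sufficiently large $p$, and the training does not use the value of $\alpha$. The exponent in the second part is sharp.

\begin{proposition} \label{prop:lower}
  For every activation of order $0$, every initial weight, $A>0$ and $t \ge 0$, there is a target with $\|f\|_\alpha \le 1$ and $\|F_{\theta(t)} - f\|_0 \gtrsim m^{-2\alpha/(d-1)}$. The same holds for $f_{\theta(t)}$ and the flow \eqref{eq:flow}.
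\end{proposition}

\section{Coercivity of the NTK} \label{sec:coercivity}

We begin with the infinite width kernel. For the NTK of all layers, the following exponent is known from \cite{HS}. Since we need it for the single summand $\Gamma$, we include a proof in Section \ref{sec:kink}.

\begin{lemma} \label{lemma:kink}
  Let $L \ge 2$ and $s \ge 2$ be integers. Assume that $\sigma(z) = a z_+^s + \sigma_1(z)$ is neither even nor odd, with $a \ne 0$ and $\sigma_1$ of order $s-1$. Then \eqref{eq:coercive} holds with $\beta = s + (d-2)/2$.
\end{lemma}

The training depends on the empirical NTK at the initial weights,
\begin{equation} \label{eq:entk}
  \hat\Gamma(x,y) = \frac{1}{n_L} \sum_{r=1}^{n_L} \sigma'(f^L_r(x))\,\sigma'(f^L_r(y)) \; \phi^{L-1}(x)^T\phi^{L-1}(y).
\end{equation}
Its integral operator $\hat H$ has finite rank, so it can be coercive only up to some frequency $K$. We express this by
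\begin{align} \label{eq:finite}
  \|\mu\|_{-s} & \lel K^{-s} \left[ K^b \langle\mu,\hat H\mu\rangle^{1/2} + \|\mu\|_0 \right] & & \text{for all } \mu \in L_2(\Sd).
\end{align}
The first way to obtain this estimate is concentration of $\hat\Gamma$ around $\Gamma$.

\begin{lemma} \label{lemma:transfer}
  Let $\sigma$ have order $k$ and assume \eqref{eq:coercive}. Then $\beta>k$ and, w.h.p., \eqref{eq:finite} holds with $s=b=\beta$ for all $K \ge 1$ with $K^{2\beta-2k} \le \tau^{-c}\sqrt m$.
\end{lemma}

For lacunary activations we reach much higher frequencies.

\begin{lemma} \label{lemma:product}
  Let $\sigma$ be lacunary, $L \ge 2$ and $q := p-1$. Let $n \ge 1$ and $n^2 \le K \le \tau^{-c} \, n \, m^{1/D}$. Then w.h.p., for all $\mu \in L_2(\Sd)$,
  \[
    \|\mu\|_{-q} \lel n^p K^{D/2} \langle\mu,\hat H\mu\rangle^{1/2} + K^{-q}\|\mu\|_0.
  \]
\end{lemma}

The choice $n = \sqrt K$ allows $K^D = \tau^{-c}m^2$. Up to logarithms, the number of resolved spherical harmonics then equals the number of weights.

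\section{Proof Overview} \label{sec:overview}

\subsection{Preliminaries}

\paragraph{Norms}

The letter $X$ denotes any of the rotation fields $x_i\partial_j - x_j\partial_i$, and $X^I$ a composition of $|I|$ of them. For $r \in \{2,\infty\}$ we set $\|h\|_{i,r} = \sum_{|I|\le i}\|X^Ih\|_{L_r}$, so that $\|h\|_{i,2} \sim \|h\|_i$. For an activation of order $k$, the \emph{jet} of a scalar or vector valued function $z$ is the array
\[
  [z](x) := (X^Iz(x))_{|I| \le k}.
\]
By the chain rule and \eqref{eq:order}, for scalar $g$ the jets $[\sigma(g)]$ and $[\sigma'(g)]$ are locally Lipschitz functions of $[g]$, and the first function has a locally Lipschitz derivative. These Lipschitz constants grow polynomially in $|[g]|$.

\paragraph{Neural Networks}

The backward pass is
\begin{align*}
  \psi^L & = (W^L)^T, & \delta^\ell & = \sigma'(f^\ell) \odot \psi^\ell, & \psi^{\ell-1} & = n_\ell^{-1/2}(W^{\ell-1})^T\delta^\ell,
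\end{align*}
and gives
\begin{equation} \label{eq:gradient}
  \nabla_{W^{\ell-1}} f_\theta = n_\ell^{-1/2}\,\delta^\ell\,(\phi^{\ell-1})^T.
\end{equation}
Let $J_\theta$ be the derivative of $\theta \mapsto f_\theta \in L_2$ and $J_0 := J_{\theta(0)}$. The flow is $\dot\theta = -J_\theta^*\kappa$. Retaining only $\ell=L$ in \eqref{eq:gradient} shows
\begin{equation} \label{eq:one-layer}
  \langle\mu,\hat H\mu\rangle \le |J_0^*\mu|^2.
\end{equation}
The Taylor remainder is $\Rem_\theta(\pt) := f_\pt - f_\theta - J_\theta(\pt-\theta)$. A bar marks quantities that belong to the weights $\pt$.

\subsection{Abstract Convergence Result}

\begin{lemma} \label{lemma:abstract}
  Let $\mathcal G$ be a set of weights, $T \ge 1$ and $\omega, B, R>0$. Assume:
  \begin{enumerate}
    \item For all $\theta,\pt \in \mathcal G$ and all $v$
    \begin{align} \label{eq:taylor}
      \|(J_\theta - J_\pt)v\|_k & \le \omega|\theta-\pt|\,|v|, & \|\Rem_\theta(\pt)\|_k & \le \omega|\theta-\pt|^2.
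    \end{align}
    \item $\|\mu\|_{-k} \le B\,(|J_0^*\mu| + T^{-1/2}\|\mu\|_0)$ for all $\mu \in L_2$.
    \item $\|\kappa(0)\|_0 \le R$, and $\|\kappa(0) + J_0v\|_0 \le RT^{-1/2}$ for some $v$ with $|v| \le R$.
    \item $\omega RB\sqrt{\log(3+T)} \le 1/100$.
    \item $\theta(t) \in \mathcal G$ for $0 \le t \le t_*$, where $t_* \le T$.
  \end{enumerate}
  Then for $t \le t_*$
  \begin{align*}
    |\theta(t)-\theta(0)| & \le 4R, & \|\kappa(t)\|_0 & \le 3R\,(1+t)^{-1/2}.
  \end{align*}
  If a second flow $\pt(t)$ with the same target also satisfies these assumptions, then $|\theta(t)-\pt(t)| \le 8\,|\theta(0)-\pt(0)|$ for $t \le t_*$.
\end{lemma}

\subsection{Assumptions 2 and 3: Coercivity}

\begin{lemma} \label{lemma:duality}
  Assume \eqref{eq:finite} for some $K \ge 1$ and $b \ge s \ge \max\{k,\alpha\}$, and let $\|\kappa(0)\|_\alpha \le a$. Then Assumptions 2 and 3 of Lemma \ref{lemma:abstract} hold with
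  \begin{align} \label{eq:parameters}
    T & = K^{2b}, & B & = \tau^C K^{b-k}, & R & = \tau^C K^{b-\alpha} a.
  \end{align}
\end{lemma}

\subsection{Assumption 1: Linearization in Sobolev Norms}

Derivatives in $x$ produce entrywise products of hidden layers, which are not adequately controlled by Euclidean norms. We therefore work with entrywise bounds. List the vectors of the forward and backward pass in the order of their computation,
\[
  (z^1, \dots, z^{2L}) := (f^1, \dots, f^L, \psi^L, \dots, \psi^1).
\]
Given numbers $\Lambda_j$, we call $\theta$ \emph{$i$-regular} if
\begin{align*}
  \|W^\ell\| & \le \tau\sqrt m \quad (\ell<L), & \sup_x |[z^j](x)|_\infty & \le \tau^2\Lambda_j \quad (j \le i),
\end{align*}
and \emph{regular} if it is $2L$-regular. We add the word \emph{strictly} if these inequalities hold with all right hand sides halved.

\begin{lemma} \label{lemma:regular}
  Let $\sigma$ have order $k$. One can choose $1 \le \Lambda_i \lel 1$ with the following properties.
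  \begin{enumerate}
    \item If $\theta$ and $\pt$ are $(i-1)$-regular, then $|[z^i](x)| \le \Lambda_i\sqrt m$ and
    \[
      |[z^i](x) - [\bar z^i](y)| \le \Lambda_i\left(|\theta-\pt| + \sqrt m\,|x-y|\right).
    \]
    \item If $\theta$ is strictly regular and $|\theta-\pt| \le 1$, then $\pt$ is regular.
    \item The set $\mathcal G$ of regular weights satisfies \eqref{eq:taylor} with $\omega \lel m^{-1/2}$.
  \end{enumerate}
\end{lemma}

The set $\mathcal G$ need not be convex. The proof uses only the two points $\theta$ and $\pt$ and not the segment between them.

\subsection{Assumption 5: Weights Stay Regular}

Fix a $W^L$ that is \emph{balanced}, meaning that each sign occurs at least $n_L/3$ times. Consider all permutations of the neurons within the hidden layers, restricted in layer $L$ to those that preserve $W^L$. They act on $\theta$, leave $f_\theta$ and the Gaussian measure invariant, and commute with the gradient flow.

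\begin{lemma} \label{lemma:deloc}
  Let $\Omega$ be a permutation invariant set of initial weights with Gaussian measure at least $3/4$. Let $\Theta$ be an $8$-Lipschitz map from $\Omega$ to the strictly $0$-regular weights that commutes with the permutations. Then
  \[
    \Pr\left[\theta(0) \in \Omega \text{ and } \Theta(\theta(0)) \text{ is not strictly regular}\right] \le e^{-\tau^2}.
  \]
\end{lemma}

By Lemma \ref{lemma:abstract}, the flow map is Lipschitz as long as the weights are regular. By Lemma \ref{lemma:deloc}, they are strictly regular as long as the flow map is Lipschitz. We alternate between the two statements in short time steps.

\section{Proof of the Main Result} \label{sec:proofs}

\subsection{Proof of Lemmas \ref{lemma:abstract} and \ref{lemma:duality}: Convergence}

\begin{proof}[Proof of Lemma \ref{lemma:abstract}]
Let $\eta = \omega RB \le 1/100$ and $\theta^* = \theta(0)+v$. We work on the maximal initial subinterval of $[0,t_*]$ on which $|\theta-\theta(0)| \le 4R$. By duality, \eqref{eq:taylor} gives $|J_0^*\kappa| \le |\dot\theta| + 4\omega R\|\kappa\|_{-k}$. We insert this in Assumption 2 and absorb the last term:
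\begin{equation} \label{eq:weak}
  \|\kappa\|_{-k} \le 2B\left(|\dot\theta| + T^{-1/2}\|\kappa\|_0\right).
\end{equation}
The definition of the remainder yields
\[
  J_\theta(\theta-\theta^*) = \kappa - (\kappa(0)+J_0v) + \Rem_\theta(\theta(0)) - (J_\theta-J_0)v.
\]
The last two terms together have $H^k$ norm at most $20\,\omega R^2$. Hence
\begin{align*}
  \frac{d}{dt}|\theta-\theta^*|^2 & = -2\dualp{\kappa, J_\theta(\theta-\theta^*)} \\
  & \le -2\|\kappa\|_0^2 + 2RT^{-1/2}\|\kappa\|_0 + 80\eta R\left(|\dot\theta| + T^{-1/2}\|\kappa\|_0\right) \\
  & \le -\|\kappa\|_0^2 + \tfrac94 R^2/T + 80\eta R|\dot\theta|.
\end{align*}
Since $\frac{d}{dt}\|\kappa\|_0^2 = -2|\dot\theta|^2$, the function $U = |\theta-\theta^*|^2 + (1+t)\|\kappa\|_0^2$ satisfies
\[
  U' + (1+t)|\dot\theta|^2 \le \frac{9R^2}{4T} + 80\eta R|\dot\theta| - (1+t)|\dot\theta|^2 \le \frac{9R^2}{4T} + \frac{1600\,\eta^2R^2}{1+t}.
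\]
With $U(0) \le 2R^2$ and Assumption 4, integration gives
\begin{equation} \label{eq:lyapunov}
  U(t) + \int_0^t (1+t')|\dot\theta|^2\,dt' \le 5R^2.
\end{equation}
In particular $|\theta-\theta(0)| \le (1+\sqrt5)R < 4R$, so the subinterval is all of $[0,t_*]$. This proves the first two claims.

By \eqref{eq:lyapunov} and Cauchy-Schwarz, we have $\int_0^{t_*}|\dot\theta| \le R\sqrt{5\log(1+T)}$ and $\int_0^{t_*}\|\kappa\|_0 \le 2R\sqrt{5T}$. Thus \eqref{eq:weak} and Assumption 4 imply $\omega\int_0^{t_*}\|\kappa\|_{-k} \le 1$, and likewise for $\bar\kappa$. Finally,
\begin{align*}
  \frac12\frac{d}{dt}|\theta-\pt|^2
  & = -\dualp{\kappa, J_\theta(\theta-\pt)} - \dualp{\bar\kappa, J_\pt(\pt-\theta)} \\
  & = -\|\kappa-\bar\kappa\|_0^2 - \dualp{\kappa,\Rem_\theta(\pt)} - \dualp{\bar\kappa,\Rem_\pt(\theta)} \\
  & \le \omega\left(\|\kappa\|_{-k} + \|\bar\kappa\|_{-k}\right)|\theta-\pt|^2,
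\end{align*}
and Gr\"onwall's inequality gives the Lipschitz constant $e^2<8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:duality}]
By the splitting inequality \eqref{eq:split}, the estimate \eqref{eq:finite} remains true if $s$ is replaced by $k$ or by $\alpha$. Together with \eqref{eq:one-layer}, the first choice is Assumption 2. The second gives
\begin{align*}
  |\dualp{\kappa(0),\mu}| & \le R\,|J_0^*\mu| + RT^{-1/2}\|\mu\|_0, & \mu & \in L_2.
\end{align*}
The right hand side is the support function of the closed convex set $\{J_0v + h : |v| \le R, \ \|h\|_0 \le RT^{-1/2}\}$. By the Hahn-Banach theorem, this set contains $\kappa(0)$. Since also $\|\kappa(0)\|_0 \le a \le R$, Assumption 3 follows.
\end{proof}

\subsection{Proof of Lemmas \ref{lemma:regular} and \ref{lemma:deloc}: Regular Weights}

\begin{proof}[Proof of Lemma \ref{lemma:regular}]
1. We choose $\Lambda_i$ by induction. The claim is clear for $z^1 = W^0Vx$ and for the constant vector $\psi^L$. Every other $z^i$ has the form $n_\ell^{-1/2}Wu$, where $W$ is a trained matrix or its transpose and $u$ is $\sigma(f^\ell)$ or $\delta^\ell$. The jet of the entry $u_r$ is a function of the jets $[z_r^j]$, $j<i$, with polynomially growing local Lipschitz constant. So $(i-1)$-regularity and the induction hypothesis imply
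\begin{align} \label{eq:u}
  |[u](x)|_\infty & \lel 1, & |[u](x) - [\bar u](y)| & \lel |\theta-\pt| + \sqrt m\,|x-y|.
\end{align}
The hidden factors depend only on $\tau$ and $\Lambda_1,\dots,\Lambda_{i-1}$. Both claims now follow for a suitable $\Lambda_i \lel 1$ from $|[u]| \lel \sqrt m$ and
\[
  [z^i] - [\bar z^i] = n_\ell^{-1/2}(W-\bar W)[u] + n_\ell^{-1/2}\bar W([u]-[\bar u]).
\]

2. Clearly $\pt$ is $0$-regular. If it is $(i-1)$-regular, the first part gives $|[\bar z^i]|_\infty \le \frac12\tau^2\Lambda_i + \Lambda_i$, so it is $i$-regular.

3. Let $\Delta$ denote the value at $\pt$ minus the value at $\theta$, and $h = |\Delta\theta|$. By the first part and \eqref{eq:u}, uniformly in $x$,
\begin{align*}
  |[\phi^\ell]| & \lel 1, & |[\delta^\ell]| & \lel \sqrt m, & |[\Delta\phi^\ell]| & \lel \frac{h}{\sqrt m}, & |[\Delta f^\ell]| + |[\Delta\delta^\ell]| & \lel h.
\end{align*}
With \eqref{eq:gradient} and the product rule, we obtain $|[\Delta\nabla_\theta f]| \lel hm^{-1/2}$. This is the first half of \eqref{eq:taylor}.

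For the second half, let $\rho^\ell = \sigma(\bar f^\ell) - \sigma(f^\ell) - \sigma'(f^\ell)\odot\Delta f^\ell$. Expanding $\Delta f^\ell$ gives
\begin{multline*}
  (\psi^\ell)^T\Delta\phi^\ell = (\psi^{\ell-1})^T\Delta\phi^{\ell-1} + n_\ell^{-1/2}(\delta^\ell)^T\Delta W^{\ell-1}\phi^{\ell-1} \\
  + n_\ell^{-1/2}\left[(\delta^\ell)^T\Delta W^{\ell-1}\Delta\phi^{\ell-1} + (\psi^\ell)^T\rho^\ell\right].
\end{multline*}
We sum over $\ell$ and use $\Delta f_\theta = (\psi^L)^T\Delta\phi^L$, $\Delta\phi^0=0$ and \eqref{eq:gradient}, to find
\[
  \Rem_\theta(\pt) = \sum_{\ell=1}^L n_\ell^{-1/2}\left[(\delta^\ell)^T\Delta W^{\ell-1}\Delta\phi^{\ell-1} + (\psi^\ell)^T\rho^\ell\right].
\]
The jet of the first term in the bracket is $\lel h^2$. The jet $[\rho_r^\ell]$ is the first order Taylor remainder of the map $[g] \mapsto [\sigma(g)]$ between two points of size $\lel 1$. Hence $|[\rho^\ell_r]| \lel |[\Delta f_r^\ell]|^2$. Since $|[\psi^\ell]|_\infty \lel 1$, the jet of the second term is also $\lel h^2$.
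\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:deloc}]
Let $\Omega_i \subset \Omega$ be the set on which $\Theta$ is strictly $i$-regular. It is permutation invariant and $\Omega_0 = \Omega$. We show by induction that $\Pr[\Omega_{i-1}\setminus\Omega_i] \le m^Ce^{-\tau^4/C}$, which proves the lemma. In particular, we may assume that $\Pr[\Omega_{i-1}] \ge 2/3$.

Fix $x$ and $|I| \le k$, and let $\zeta_r$ be the value of $X^Iz^i_r(x)$ at the weights $\Theta(\theta(0))$. By Lemma \ref{lemma:regular}, on $\Omega_{i-1}$ this is an $8\Lambda_i$-Lipschitz function of $\theta(0)$ and $\sum_r\zeta_r^2 \le \Lambda_i^2m$. Each neuron can be permuted into $\gtrsim m$ others, so $\E[1_{\Omega_{i-1}}\zeta_r^2] \lesssim \Lambda_i^2$.

Extend $\zeta_r$ from $\Omega_{i-1}$ to all weights with the same Lipschitz constant. By Markov's inequality, the extension is bounded in absolute value by $C\Lambda_i$ with probability greater than $1/2$, and hence so is its median. Gaussian concentration \cite[Chapter 5]{Vershynin} yields
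\[
  \Pr\left[\Omega_{i-1} \text{ and } |\zeta_r| > \tau^2\Lambda_i/4\right] \le 2e^{-\tau^4/C}.
\]
We take a union bound over $r$, $I$ and an $m^{-1/2}$-net of the sphere. By Lemma \ref{lemma:regular}, passing from the net to all $x$ adds at most $\Lambda_i \le \tau^2\Lambda_i/4$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:transfer}: Concentration}

In this and the next subsection, all weights are initial weights.

\begin{lemma} \label{lemma:initial}
  Let $\sigma \in C^p$, $p \ge 1$, have derivatives of polynomial growth. Then w.h.p.\ $\|W^\ell\| \lesssim \sqrt m$, $\|f_{\theta(0)}\|_p \lel 1$ and
  \begin{align} \label{eq:phi-smooth}
    \sup_x|X^I\phi^\ell(x)| & \lel 1, & |I| & \le p.
  \end{align}
  If $\phi^\ell$ is fixed with \eqref{eq:phi-smooth} and $w$ is standard normal, then $g = w^T\phi^\ell$ satisfies $\|g\|_p + \|g\|_{p-1,\infty} \lel 1$ w.h.p.
\end{lemma}

\begin{proof}
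The matrix bound is standard \cite[Theorem 4.4.5]{Vershynin}. Assume \eqref{eq:phi-smooth} for some $\ell$; it is clear for $\ell=0$. The mean and the Lipschitz constant of $w \mapsto \|g\|_p$ are $\lel 1$, so $\|g\|_p \lel 1$ w.h.p. For $|I|<p$, the Gaussian variables $X^Ig(x)$ have variance $\lel 1$ and Lipschitz constant $\lel |w|$ in $x$. A union bound over a net gives $\|g\|_{p-1,\infty} \lel 1$.

This applies to all $g = f_r^{\ell+1}$. For $1 \le |I| \le p$, the derivative $X^I\sigma(g)$ equals $\sigma'(g)X^Ig$ plus terms with derivatives of $g$ of order less than $p$. Therefore $|X^I\phi^{\ell+1}| \lel 1 + m^{-1/2}\|W^\ell\|\,|X^I\phi^\ell| \lel 1$, which completes the induction. Finally, $f_{\theta(0)}$ is a normalized Rademacher sum of the functions $\sigma(f_r^L)$, whose $H^p$ norms are $\lel 1$. Its norm has mean $\lel 1$ and concentrates by the bounded differences inequality.
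\end{proof}

\begin{lemma} \label{lemma:concentration}
  Let $\sigma$ have order $k$ and $\hat\Sigma^\ell(x,y) = \phi^\ell(x)^T\phi^\ell(y)$. Then w.h.p., for $|I|,|I'| \le k$,
  \[
    \sup_{x,y}|X_x^IX_y^{I'}(\hat\Sigma^\ell-\Sigma^\ell)| + \sup_{x,y}|X_x^IX_y^{I'}(\hat\Gamma-\Gamma)| \lel m^{-1/2}.
  \]
\end{lemma}

\begin{proof}
Let $\Phi^0(x)=x$, and regard $\Phi^\ell(x) = \sigma(G^\ell(x))$ as a vector in the $L_2$ space of random variables. By induction, the chain rule and equivalence of Gaussian moments, the jet $[\Phi^\ell]$ exists and is Lipschitz in $x$. Fix $x,y$. Let $A^\ell$ be the Gram matrix of the vectors in $[\Phi^\ell](x)$ and $[\Phi^\ell](y)$, and $\hat A^\ell$ the corresponding matrix for $\phi^\ell$. These matrices have fixed size and contain the derivatives in question. There is a map $F$ with polynomially growing local Lipschitz constant such that
\begin{align*}
  A^\ell & = \E_{g\sim\mathcal N(0,A^{\ell-1})}F(g)F(g)^T, & \hat A^\ell & = \frac1{n_\ell}\sum_r F(g_r)F(g_r)^T,
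\end{align*}
where the $g_r$ are i.i.d.\ $\mathcal N(0,\hat A^{\ell-1})$, given the lower layers. Let $\bar A$ be the conditional mean of $\hat A^\ell$.

Write $\mathcal W(A,A')$ for the quadratic Wasserstein distance of $\mathcal N(0,A)$ and $\mathcal N(0,A')$. For any random vectors $U, U'$, a centered Gaussian pair with the same joint second moments shows that $\mathcal W(\E UU^T,\E U'U'^T)^2 \le \E|U-U'|^2$. For the same reason, $\mathcal W$ is attained by a jointly Gaussian pair. Moreover, $\mathcal W(A,A') \le |A^{1/2}-A'^{1/2}|$, and $|A-A'| \lesssim \mathcal W(A,A')$ for bounded matrices.

We claim that $\mathcal W(\hat A^\ell,A^\ell) \lel m^{-1/2}$ w.h.p. For $\ell=0$ the distance is zero. Applying $F$ to an optimal Gaussian pair gives $\mathcal W(\bar A,A^\ell) \lesssim \mathcal W(\hat A^{\ell-1},A^{\ell-1})$. Next, let $e$ be a unit eigenvector of $\bar A$ with eigenvalue $\lambda = \E(e^TF)^2$. We truncate at $|F| \le \tau^C$, which holds w.h.p.\ and changes the mean by less than $1/m$. Bernstein's inequality then gives
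\[
  \varepsilon := |(\hat A^\ell-\lambda)e| \lel \sqrt{\lambda/m} + 1/m.
\]
By the spectral theorem, $|((\hat A^\ell)^{1/2}-\sqrt\lambda)e| \le \min\{\varepsilon/\sqrt\lambda,\sqrt\varepsilon\} \lel m^{-1/2}$. Summing over an eigenbasis shows $\mathcal W(\hat A^\ell,\bar A) \lel m^{-1/2}$ and proves the claim.

The same step with $\sigma'$ in layer $L$ treats the first factor of \eqref{eq:entk}, and the product rule gives the bound for $\hat\Gamma$. By Lemma \ref{lemma:initial} with $p=k+1$, all empirical quantities are Lipschitz in $(x,y)$ with constant $\lel 1$. A union bound over a $1/m$-net completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:transfer}]
A kernel whose derivatives $X_x^IX_y^{I'}$, $|I|,|I'| \le k$, are bounded defines a Hilbert-Schmidt operator $H^{-k}\to H^k$, with norm controlled by these bounds. For $\Gamma$, this shows that the eigenvalue on harmonics of degree $j$ is $o(j^{-2k})$, so $\beta>k$. For $\hat\Gamma-\Gamma$, we obtain from Lemma \ref{lemma:concentration}, \eqref{eq:coercive} and \eqref{eq:split}
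\begin{align*}
  \|\mu\|_{-\beta}^2 & \lesssim \langle\mu,\hat H\mu\rangle + \tau^Cm^{-1/2}\|\mu\|_{-k}^2 \\
  & \lesssim \langle\mu,\hat H\mu\rangle + \tau^Cm^{-1/2}K^{2\beta-2k}\left(\|\mu\|_{-\beta}^2 + K^{-2\beta}\|\mu\|_0^2\right).
\end{align*}
By the condition on $K$, the factor in front of the last bracket is small. We absorb $\|\mu\|_{-\beta}^2$ on the left.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:product}: Coercivity up to the Number of Weights}

Throughout this subsection $\sigma$ is lacunary and $q=p-1$. Note that $q>D/2$.

\subsubsection{One Infinite Layer}

We call a feature map $\phi$ an \emph{embedding} if it satisfies \eqref{eq:phi-smooth} and, for all $x,y$,
\begin{align} \label{eq:embedding}
  |\phi(x)-\phi(y)| & \gtrsim |x-y|, & 1 & \lesssim |\phi(x)| \le \tfrac32|\phi(y)|.
\end{align}

\begin{lemma}
  W.h.p., all $\phi^\ell$ are embeddings.
\end{lemma}

\begin{proof}
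The diagonal of $\Sigma^\ell$ is a positive constant, so the second condition follows from Lemma \ref{lemma:concentration}. The odd part of the series in \eqref{eq:lacunary} is not $C^\infty$, so $\sigma$ is not even. Hence, by Section \ref{sec:kink}, $\Sigma^\ell$ is a power series in $x^Ty$ with non-negative coefficients, one of which is positive and has odd index $N$. It follows that
\[
  \Sigma^\ell(x,x) - 2\Sigma^\ell(x,y) + \Sigma^\ell(y,y) \gtrsim 1-(x^Ty)^N \gtrsim |x-y|^2.
\]
The same mixed difference of $\hat\Sigma^\ell$ equals $|\phi^\ell(x)-\phi^\ell(y)|^2$. By Lemma \ref{lemma:concentration} with $|I|=|I'|=1$, the two differ by $\lel m^{-1/2}|x-y|^2$.
\end{proof}

Fix an embedding $\phi$ and let $(\varrho,\nu)$ be either $(\sigma,p)$ or $(\sigma',q)$. For standard normal $w$, consider the random neuron $u = \varrho(w^T\phi)$ and define
\[
  \cost(h) := \inf\left\{(\E\zeta^2)^{1/2} : h = \E[\zeta(w)u]\right\}.
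\]
For every continuous linear functional $\mu$ on $H^\nu$, Cauchy-Schwarz gives
\begin{equation} \label{eq:cost}
  |\mu(h)| \le \cost(h)\left(\E\,\mu(u)^2\right)^{1/2}.
\end{equation}

\begin{lemma} \label{lemma:decomposition}
  Let $1 \le K \le m^2$. Let $r=2$ and $h \in H^\nu$, or $r=\infty$ and $h \in C^\nu$. Then $h = h_\lo + h_\hi$ with
  \begin{align*}
    \cost(h_\lo) & \lel K^{D/2}\|h\|_{\nu,r}, & \|h_\hi\|_{i,r} & \lel K^{i-\nu}\|h\|_{\nu,r}, & 0 & \le i \le \nu.
  \end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: An approximate identity.} For $\xi = 2^j$, define
\begin{align*}
  E(x,y) & = e^{-\xi^2|\phi(x)-\phi(y)|^2/2}, & N(y) & = \int E(x,y)\,dx, & T_\xi h(x) & = \int \frac{E(x,y)}{N(y)}h(y)\,dy.
\end{align*}
By \eqref{eq:phi-smooth}, $1/N \lel \xi^D$. Let $\mathcal X = X_x+X_y$ act on both variables. Then $\mathcal X^I|\phi(x)-\phi(y)|^2$ is a sum of terms
\[
  (X^{I'}\phi(x)-X^{I'}\phi(y))^T(X^{I''}\phi(x)-X^{I''}\phi(y)), \qquad |I'|+|I''| = |I|.
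\]
It is therefore $\lel|x-y|^2$ for $|I|<p$ and $\lel|x-y|$ for $|I|=p$. The fields $X$ are skew-symmetric in $L_2$, so $X^IN(y) = \int\mathcal X^IE\,dx$. With the chain rule and \eqref{eq:embedding}, we conclude that
\begin{equation} \label{eq:kernel}
  |\mathcal X^I(E/N)| \lel \xi^De^{-\xi^2|x-y|^2/C}\cdot\begin{cases} 1, & |I|<p, \\ \xi, & |I|=p. \end{cases}
\end{equation}
Since $E$ is symmetric, we have $T_\xi h(x)-h(x) = \int E(x,y)\left[\frac hN(y) - \frac hN(x)\right]dy$. Thus \eqref{eq:difference} implies
\begin{equation} \label{eq:first-order}
  \|T_\xi h-h\|_{0,r} \lel \xi^{-1}\|h\|_{1,r}.
\end{equation}
By integration by parts, $X^IT_\xi h - T_\xi X^Ih$ is a sum of terms $\int\mathcal X^{I'}(E/N)\,X^{I''}h\,dy$ with $|I'| \ge 1$ and $|I'|+|I''|=|I|$. We bound these by \eqref{eq:kernel} and Schur's test, and apply \eqref{eq:first-order} to $X^Ih$. This gives
\begin{equation} \label{eq:high-order}
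  \|T_\xi h-h\|_{\nu,r} \lel \xi^{-1}\|h\|_{\nu+1,r} + \|h\|_{\nu-1,r} + \xi\|h\|_{0,r}.
\end{equation}

\emph{Step 2: Realization by neurons.} Because $\cas'(z) = \cas(-z)$, we can write $\varrho(z) = \varrho_0(z) + \sum_i a_i\cas(\pm2^iz)$ with smooth $\varrho_0$, $a_i = \epsilon\,i^{-2}2^{-i\nu}$ and one fixed sign. The identity $\cas z\,\cas z' = \cos(z-z')+\sin(z+z')$ shows that $\E\cas(w^Ta)\cas(w^Ta') = e^{-|a-a'|^2/2}$ for all vectors $a,a'$. Hence
\[
  \E\left[u(x)\cas(\pm\xi w^T\phi(y))\right] = a_jE(x,y) + \rho(x,y),
\]
where
\[
  \rho(x,y) = \E\left[\varrho_0(w^T\phi(x))\cas(\pm\xi w^T\phi(y))\right] + \sum_{i\ne j}a_ie^{-|2^i\phi(x)-2^j\phi(y)|^2/2}.
\]
For every fixed $M$, we have $\|\rho(\cdot,y)\|_{\nu,\infty} \lel \xi^{-M}$. For the first term, this follows by differentiating in $x$ and then integrating by parts $M$ times in $w$, in the direction $\phi(y)$. For the sum, it follows from $|2^i\phi(x)-2^j\phi(y)| \gtrsim 2^{\max\{i,j\}}$, which is a consequence of \eqref{eq:embedding}. Now define
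\begin{align*}
  \tilde T_\xi h & := \E[\zeta u], & \zeta & := a_j^{-1}\int\cas(\pm\xi w^T\phi(y))\frac{h(y)}{N(y)}\,dy.
\end{align*}
Then $\|(\tilde T_\xi-T_\xi)h\|_{\nu,\infty} \lel \xi^{-1}\|h\|_0$ and
\begin{equation} \label{eq:level-cost}
  \cost(\tilde T_\xi h)^2 \le a_j^{-2}\iint E(x,y)\frac{h(x)h(y)}{N(x)N(y)}\,dx\,dy \lel j^4\xi^{2\nu+D}\|h\|_0^2.
\end{equation}

\emph{Step 3: Summation over frequencies.} Let $\Lambda$ be a power of two and $K_i = 2^i\Lambda^2$ for $i=0,\dots,i_*$, where $i_*$ is the first index with $K_{i_*} \ge K$. With the operators $S_K$ of Section \ref{sec:spaces}, set $P_0 = S_{K_0}$ and $P_i = S_{K_i}-S_{K_{i-1}}$. In the norm $\|h\|_* = \|h\|_{\nu,r}+K_0^\nu\|h\|_{0,r}$, we have $K_i^\nu\|P_ih\|_{0,r} \lesssim \|h\|_*$.

We apply \eqref{eq:first-order} and \eqref{eq:high-order} to $P_ih$ with $\xi = \Lambda K_i$. Since $\nu \ge 2$ and $K_i \ge \Lambda^2$, Bernstein's inequality gives
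\[
  \|(I-\tilde T_{\Lambda K_i})P_ih\|_* \lel \left(\Lambda^{-1}K_i^\nu + K_i^{\nu-1} + \Lambda K_i\right)\|P_ih\|_{0,r} \lesssim \Lambda^{-1}\|h\|_*.
\]
The hidden factors do not depend on $\Lambda$, and $i_* \lesssim \log m$. So for some $\Lambda \lel 1$, the operator $\mathcal E = \sum_i(I-\tilde T_{\Lambda K_i})P_i$ has norm at most $1/2$. By a Neumann series, there is a $g$ with $\|g\|_* \le 2\|h\|_* \lel \|h\|_{\nu,r}$ and
\[
  h = (I-\mathcal E)g = \sum_i\tilde T_{\Lambda K_i}P_ig + (g-S_{K_{i_*}}g) =: h_\lo + h_\hi.
\]
The two claims follow from \eqref{eq:level-cost} and \eqref{eq:jackson}.
\end{proof}

\subsubsection{Layer \texorpdfstring{$L-1$}{L-1}: Approximation by Finitely Many Neurons}

We use the scaled Hilbert norm $\|h\|_{[n]}^2 = \|h\|_0^2 + n^{-2q}\|h\|_q^2$. Its properties are listed in Section \ref{sec:spaces}.

\begin{lemma} \label{lemma:inner}
  Let $1 \le n \le \tau^{-c}m^{1/D}$. W.h.p., there is a linear map $\gamma\colon H^p\to\real^{n_{L-1}}$, depending only on $W^0,\dots,W^{L-2}$, such that $\mathcal Vh := \gamma(h)^T\phi^{L-1}$ satisfies
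  \begin{align*}
    \|h-\mathcal Vh\|_{[n]} & \le \tau^{-1}n^{-p}\|h\|_p, & |\gamma(h)| & \lel n^{D/2}\|h\|_p.
  \end{align*}
\end{lemma}

\begin{proof}
Condition on an embedding $\phi^{L-2}$ and let $u = \sigma(w^T\phi^{L-2})$. We work in $H^q$ with the scalar product $(\cdot,\cdot)$ of $\|\cdot\|_{[\bar n]}$, where $\bar n = \Lambda n$ and $\Lambda \ge 1$ is chosen below. Let $Z = u\otimes u$ and $\lambda = \bar n^{-2p-D}$. Lemma \ref{lemma:decomposition} with $K=\bar n$, together with \eqref{eq:cost}, yields
\begin{equation} \label{eq:inner}
  (h,\mu)^2 \lel \|h\|_p^2\,\bar n^D\,(\mu,(\E Z+\lambda)\mu), \qquad h \in H^p, \ \mu \in H^q.
\end{equation}
By Lemma \ref{lemma:initial}, $\|u\|_p \lel 1$ w.h.p. So the choice $h=u$ shows that $Z \preceq \tau^C\bar n^D(\E Z+\lambda)$ w.h.p. By the sampling Lemma \ref{lemma:sampling}, we may replace $\E Z$ in \eqref{eq:inner} by the average $\hat Z$ over the neurons of layer $L-1$. This average equals $\Psi\Psi^*$ for $\Psi a := a^T\phi^{L-1}$. With $\gamma(h) = \Psi^*(\hat Z+\lambda)^{-1}h$, we obtain
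\[
  |\gamma(h)|^2 + \lambda^{-1}\|h-\mathcal Vh\|_{[\bar n]}^2 = (h,(\hat Z+\lambda)^{-1}h) \lel \bar n^D\|h\|_p^2.
\]
Hence $\|h-\mathcal Vh\|_{[n]} \le \Lambda^q\|h-\mathcal Vh\|_{[\bar n]} \lel \Lambda^{-1}n^{-p}\|h\|_p$. The hidden factor does not depend on $\Lambda$, and a sufficiently large $\Lambda \lel 1$ gives the result.
\end{proof}

\subsubsection{Layer \texorpdfstring{$L$}{L}: Products}

\begin{proof}[Proof of Lemma \ref{lemma:product}]
The assumptions imply $n \le K/n \le \tau^{-c}m^{1/D}$. We condition on lower layers for which Lemma \ref{lemma:inner} holds and $\phi = \phi^{L-1}$ is an embedding. Let $u = \sigma'(w^T\phi)$.

\emph{Step 1: Patches.} Let $\chi_Q$ and $\tilde\chi_Q$, $Q \ge 1$, be the partition of unity at scale $1/n$ and the cutoff functions from Section \ref{sec:spaces}. Add the constant $\tilde\chi_0 = n^{-D/2}$ and set $v_Q = \mathcal V\tilde\chi_Q$. For a coefficient vector $a$, write $v_a = \sum_Qa_Qv_Q$. Bounded overlap gives $\|\sum_Qa_Q\tilde\chi_Q\|_i \lesssim n^{i-D/2}|a|$ for $i \le p$. So by Lemma \ref{lemma:inner}
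\begin{align} \label{eq:patches}
  \|v_Q-\tilde\chi_Q\|_{[n]} & \lesssim \tau^{-1}n^{-D/2}, & \|v_a\|_{[n]} & \lesssim n^{-D/2}|a|,
\end{align}
and $v_a = \gamma_a^T\phi$ with $|\gamma_a| \lel n^p|a|$. By \eqref{eq:algebra}, we also have $\sum_Qv_Q(x)^2 = \sup_{|a|=1}v_a(x)^2 \lesssim 1$. Define a random quadratic form on $L_2$ by
\[
  Z(\mu) = \sum_Q\dualp{\mu,uv_Q}^2 = \sup_{|a|=1}\dualp{\mu,uv_a}^2 \lel n^{2p}\left|\int\mu\,u\,\phi\,dx\right|^2.
\]
Let $\bar Z = \E Z$, and let $\hat Z$ be the average over the rows $w$ of $W^{L-1}$. By \eqref{eq:entk},
\begin{equation} \label{eq:Z-H}
  \hat Z(\mu) \lel n^{2p}\langle\mu,\hat H\mu\rangle.
\end{equation}

\emph{Step 2: The mean is coercive.} We claim that
\begin{align} \label{eq:mean}
  \|\mu\|_{-q}^2 & \lel K^D\left(\bar Z(\mu) + \lambda\|\mu\|_0^2\right), & \lambda & := K^{-2q-D}.
\end{align}
Let $\|h\|_q=1$ and split $h = h_\lo+h_\hi$ by Lemma \ref{lemma:decomposition} at frequency $n$. Then
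\begin{align*}
  h & = n^{D/2}v_0h_\lo + h', & h' & = h_\hi + h_\lo(1-\mathcal V1).
\end{align*}
For the first summand, \eqref{eq:cost} and $n^2 \le K$ give
\[
  n^{D/2}|\dualp{\mu v_0,h_\lo}| \lel n^D\bar Z(\mu)^{1/2} \le K^{D/2}\bar Z(\mu)^{1/2}.
\]
Since $\|h_\lo\|_q \lel 1$ and $q>D/2$, multiplication by $h_\lo$ has norm $\lel 1$ on both $L_2$ and $H^q$. With Lemma \ref{lemma:inner}, it follows that $\|h'\|_{[n]} \lel n^{-q}$. Next, by \eqref{eq:local}, \eqref{eq:algebra} and \eqref{eq:patches}, every $g \in H^q$ satisfies
\[
  \Big\|\sum_{Q\ge1}v_Q\chi_Qg - g\Big\|_{[n]}^2 \lesssim \sum_{Q\ge1}\|(v_Q-\tilde\chi_Q)\chi_Qg\|_{[n]}^2 \lesssim \tau^{-2}\|g\|_{[n]}^2.
\]
So by a Neumann series, $h' = \sum_{Q\ge1}v_Qh_Q$ with $h_Q = \chi_Qg$ and $\|g\|_{[n]} \le 2\|h'\|_{[n]}$. In particular, $\sum_Q\|h_Q\|_q^2 \lesssim n^{2q}\|g\|_{[n]}^2 \lel 1$. We split each $h_Q$ by Lemma \ref{lemma:decomposition} at frequency $K$ and obtain
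\begin{align*}
  |\dualp{\mu,h'}| & \lel \sum_Q\|h_Q\|_q\left[K^{D/2}\big(\E\dualp{\mu v_Q,u}^2\big)^{1/2} + K^{-q}\|\mu v_Q\|_0\right] \\
  & \lel K^{D/2}\bar Z(\mu)^{1/2} + K^{-q}\|\mu\|_0.
\end{align*}
The supremum over $h$ gives \eqref{eq:mean}.

\emph{Step 3: No neuron dominates.} By Lemma \ref{lemma:initial}, $\|u\|_{q,\infty} \lel 1$ w.h.p. In this event, we split the neuron itself as $u = u_\lo+u_\hi$, by Lemma \ref{lemma:decomposition} with $r=\infty$ at frequency $n$. By \eqref{eq:cost}, we have $\sum_Q\dualp{\mu v_Q,u_\lo}^2 \lel n^D\bar Z(\mu)$. For the second part, the product rule and \eqref{eq:patches} give
\[
  \|u_\hi v_a\|_q \lesssim \sum_{i=0}^q\|u_\hi\|_{i,\infty}\|v_a\|_{q-i} \lel \|v_a\|_{[n]} \lesssim n^{-D/2}|a|.
\]
Together with \eqref{eq:mean} and $n \le K/n$, we conclude that
\[
  Z(\mu) \lel n^D\bar Z(\mu) + n^{-D}\|\mu\|_{-q}^2 \lel (K/n)^D\left(\bar Z(\mu)+\lambda\|\mu\|_0^2\right).
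\]
Since $(K/n)^D \le \tau^{-c}m$, Lemma \ref{lemma:sampling} applies and yields $\bar Z \preceq 2\hat Z+\lambda$ w.h.p. Inserting this and \eqref{eq:Z-H} in \eqref{eq:mean} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{th:general} and \ref{th:optimal}: Main Results}

We first combine the lemmas of Section \ref{sec:overview}.

\begin{lemma} \label{lemma:combined}
  Let $\sigma$ have order $k$, and let $f$ be deterministic with $\|f\|_\alpha \le 1$, $0<\alpha \le k+1$. Let $b \ge s \ge \max\{k,\alpha\}$ and $1 \le K_* \le m^C$, with $K_*^{2b-k-\alpha} \le \tau^{-c}\sqrt m$ for a sufficiently large $c$. If \eqref{eq:finite} holds w.h.p.\ for all $1 \le K \le K_*$, then w.h.p.
  \begin{align*}
    \|\kappa(t)\|_0 & \lel t^{-\alpha/2b} + K_*^{-\alpha}, & t & > 0.
  \end{align*}
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that \eqref{eq:finite} holds for $K \le K_*$, that $\|W^\ell(0)\| \le \tau\sqrt m/4$, that $\|\kappa(0)\|_\alpha \le a := \tau^C$, and that $\theta(0)$ is strictly regular. The vector $W^L$ is balanced w.h.p. So $\Omega_0$ holds w.h.p., by Lemma \ref{lemma:initial} with $p=k+1$ and Lemma \ref{lemma:deloc} for the identity map. By Markov's inequality, w.h.p.\ $W^L$ is such that $\Omega_0$ also holds w.h.p.\ conditionally on $W^L$. We fix a balanced $W^L$ of this kind. The set $\Omega_0$ is permutation invariant.

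Let $\mathcal G$ be the set of regular weights. On $\Omega_0$, Lemmas \ref{lemma:duality} and \ref{lemma:regular} provide Assumptions 1--3 of Lemma \ref{lemma:abstract}, with the parameters \eqref{eq:parameters}, for every $K \le K_*$. Assumption 4 holds because
\[
  \omega RB\sqrt{\log(3+T)} \lel m^{-1/2}K^{2b-k-\alpha} \le \tau^{-c}.
\]
In the same way, $4R \le \sqrt m$.

It remains to verify Assumption 5 up to the time $T_* = K_*^{2b}$. Let $t_j = \min\{j/a^2,T_*\}$, and let $\Omega_j \subset \Omega_0$ be the permutation invariant set on which $\theta(t_0),\dots,\theta(t_j)$ are strictly regular. By \eqref{eq:energy}, the weights move by at most $1$ in each time step. Hence, on $\Omega_j$ they are regular throughout $[0,t_{j+1}]$, by Lemma \ref{lemma:regular}. Lemma \ref{lemma:abstract} with $K=K_*$ shows that $\theta(0) \mapsto \theta(t_{j+1})$ is $8$-Lipschitz on $\Omega_j$ and has strictly $0$-regular values. So Lemma \ref{lemma:deloc} gives inductively $\Pr[\Omega_j\setminus\Omega_{j+1}] \le e^{-\tau^2}$. There are at most $m^C$ steps. Thus, w.h.p., the weights are regular on $[0,T_*]$.

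In this event, for $1 \le t \le T_*$, Lemma \ref{lemma:abstract} with $K=t^{1/2b}$ gives $\|\kappa(t)\|_0 \le 3RK^{-b} \lel K^{-\alpha}$. For $t<1$ and $t>T_*$, the claim follows because the error is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general} and Corollary \ref{cor:powers}]
Define $K_*$ by $K_*^{2\beta-k-\min\{\alpha,k\}} = \tau^{-c}\sqrt m$. It satisfies the conditions of both Lemma \ref{lemma:transfer} and Lemma \ref{lemma:combined} with $s=b=\beta$, which proves the theorem.

The activations in the corollary satisfy the assumptions of Lemma \ref{lemma:kink}; for the ELU take $s=2$ and $a=-1/2$. They have order $k=s-2$, with $k<\alpha\le k+1$ and $2\beta-2k=d+2$. Hence $r = \alpha/(2d+4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
Let $k=p-2$ and $s=q=p-1$.

1. Lemma \ref{lemma:product} with $n=1$ gives \eqref{eq:finite} with $b=q+D/2$. By a union bound over dyadic values, it holds for all $K \le \tau^{-c}m^{1/D}$. We have $2b-k-\alpha = p+D-\alpha > D$, so Lemma \ref{lemma:combined} applies with $K_*^{p+D-\alpha} = \tau^{-c}\sqrt m$. Since $2b = 2p+d-3$, this is the claim.

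2. The weights of \eqref{eq:scaled} at time $t$ are those of \eqref{eq:flow} at time $A^2t$ for the target $f_{\theta(0)}+f/A$. The residual of that flow is $\kappa = (F_\theta-f)/A$, so $\|\kappa(0)\|_\alpha \le 1/A$.

Let $K = \tau^{-c}m^{2/D}$. W.h.p., $\theta(0)$ is strictly regular and, by Lemma \ref{lemma:product} with $n=\sqrt K$, the estimate \eqref{eq:finite} holds with $b = q+(D+p)/2$. This event does not involve $f$. We have $2b-k = 2p+D$ and therefore $K^{2b-k} \le A$. The parameters \eqref{eq:parameters} with $a=1/A$ satisfy
\begin{align*}
  T & \le A^2, & \omega RB & \lel m^{-1/2}, & R & \lel K^{k-b}.
\end{align*}
So Assumptions 1--4 of Lemma \ref{lemma:abstract} hold and $4R \le 1/2$. As long as $|\theta-\theta(0)| \le 1$, the weights are regular by Lemma \ref{lemma:regular}, and Lemma \ref{lemma:abstract} improves this distance to $1/2$. By continuity, Assumption 5 holds with $t_*=T$. For $t \ge 1$, we conclude that
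\[
  \|F_{\theta(t)}-f\|_0 \le A\|\kappa(T)\|_0 \le 3ARK^{-b} \lel K^{-\alpha} \lel m^{-2\alpha/D}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose $K \sim m^{2/D}$ such that the dimension of the spherical polynomials of degree less than $K$ exceeds the number of trained weights. On the sphere $\|f\|_0 = K^{-\alpha}$ of this space, we have $\|f\|_\alpha \le 1$, and the map $f \mapsto \theta(t)$ is continuous. By the Borsuk-Ulam theorem, some $f$ and $-f$ lead to the same weights. For one of these two targets, the error is at least $K^{-\alpha}$.
\end{proof}

\section{Technical Supplements} \label{sec:supp}

\subsection{Function Spaces on the Sphere} \label{sec:spaces}

If $h_j$ is the component of $h$ in the harmonics of degree $j$, then $\|h\|_\alpha^2 = \sum_j(1+j)^{2\alpha}\|h_j\|_0^2$. Splitting the sum at $1+j=K$ gives
\begin{align} \label{eq:split}
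  \|\mu\|_{-s'} & \le K^{s-s'}\|\mu\|_{-s} + K^{-s'}\|\mu\|_0, & 0 & \le s' \le s.
\end{align}

Let $S_Kh = \sum_j\eta(j/K)h_j$, with a smooth cutoff $\eta$ that is one on $[0,1]$ and zero on $[2,\infty)$. We use the following standard facts \cite[Chapters 2 and 4]{DX}. The operators $S_K$ commute with the fields $X$ and are uniformly bounded in $L_2$ and $L_\infty$. Polynomials $g$ of degree at most $2K$ satisfy Bernstein's inequality $\|g\|_{i,r} \lesssim K^i\|g\|_{0,r}$, and Jackson's inequality gives
\begin{align} \label{eq:jackson}
  \|h-S_Kh\|_{i,r} & \lesssim K^{i-\nu}\|h\|_{\nu,r}, & 0 & \le i \le \nu.
\end{align}
Integrating the gradient of $g$ along geodesics, and using that the geodesic flow preserves the measure, we obtain
\begin{equation} \label{eq:difference}
  \left\|\int e^{-\xi^2|\cdot-y|^2/C}\,|g(y)-g(\cdot)|\,dy\right\|_{0,r} \lesssim \xi^{-D-1}\|g\|_{1,r}.
\end{equation}

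The scaled norm satisfies $\|h\|_i \le n^i\|h\|_{[n]}$ for $i \le q$, so $\|h\|_{[n]} \sim \sum_{|I|\le q}n^{-|I|}\|X^Ih\|_0$. For $q>D/2$, we have
\begin{align} \label{eq:algebra}
  \|h\|_{0,\infty} & \lesssim n^{D/2}\|h\|_{[n]}, & \|gh\|_{[n]} & \lesssim n^{D/2}\|g\|_{[n]}\|h\|_{[n]}.
\end{align}
The first bound follows from $\|h_j\|_{0,\infty} \lesssim (1+j)^{(D-1)/2}\|h_j\|_0$ and Cauchy-Schwarz. The second follows from the first and Moser's inequality $\|gh\|_q \lesssim \|g\|_{0,\infty}\|h\|_q + \|g\|_q\|h\|_{0,\infty}$.

From a maximal $1/n$-separated set, we obtain smooth functions $\chi_Q$ and $\tilde\chi_Q$ with $\sum_Q\chi_Q=1$ and $\tilde\chi_Q\chi_Q=\chi_Q$. They are supported in caps of radius $\lesssim 1/n$ with bounded overlap, and their derivatives of order $i$ are $\lesssim n^i$. For any $g$, and for $g_Q$ supported in these caps,
\begin{align} \label{eq:local}
  \sum_Q\|\chi_Qg\|_{[n]}^2 & \lesssim \|g\|_{[n]}^2, & \Big\|\sum_Qg_Q\Big\|_{[n]}^2 & \lesssim \sum_Q\|g_Q\|_{[n]}^2.
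\end{align}

\subsection{Sampling of Operators}

We use Bernstein's inequality with intrinsic dimension; see \cite[Theorem 7.7.1]{Tropp}, and \cite{Minsker} for the extension to separable Hilbert spaces. Let $\Xi_r$ be independent, centered, self-adjoint operators with $\|\Xi_r\| \le a$ and $\sum_r\E\,\Xi_r^2 \preceq U$, where $U$ has finite trace. Then for $t \ge \|U\|^{1/2}+a/3$,
\[
  \Pr\Big[\Big\|\sum_r\Xi_r\Big\| \ge t\Big] \lesssim \frac{\tr U}{\|U\|}\exp\left(-\frac{t^2/2}{\|U\|+at/3}\right).
\]

\begin{lemma} \label{lemma:sampling}
  Let $Z$ be a random positive semi-definite operator with $\E(\tr Z)^2 \le m^C$, and let $\lambda \ge m^{-C}$. Assume that $Z \preceq N(\E Z+\lambda)$ w.h.p. Then the average $\hat Z$ of $M$ independent copies, $\tau^2N \le M$, satisfies $\E Z \preceq 2\hat Z+\lambda$ w.h.p.
\end{lemma}

In both applications, $\tr Z$ is bounded by a polynomial in $|w|$ and $m$, so the moment condition holds.

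\begin{proof}
Let $Y = (\E Z+\lambda)^{-1/2}Z(\E Z+\lambda)^{-1/2}$ and $Y' = Y\,1_{\|Y\|\le N}$. By Cauchy-Schwarz, $\|\E Y-\E Y'\| \le 1/4$. We have $\E Y'^2 \preceq N\,\E Y'$, $\|\E Y'\| \le 1$ and $\tr\E Y' \le m^C$. Apply Bernstein's inequality to $\Xi_r = (Y_r'-\E Y')/M$ with $a=N/M$, $t=1/4$ and $U = \frac NM(\E Y'+P)$, where $P$ is any rank one orthogonal projection. W.h.p., we obtain
\[
  \frac1M\sum_rY_r \succeq \frac1M\sum_rY'_r \succeq \E Y-\frac12.
\]
This is equivalent to $\hat Z \succeq \E Z-\frac12(\E Z+\lambda)$.
\end{proof}

\subsection{NTK on the Sphere} \label{sec:kink}

Let $c_j$ be the coefficients of a function $\varrho$ in the orthonormal Hermite basis. For standard normal $g,g'$ with correlation $t$, Mehler's formula states that $\E\varrho(g)\varrho(g') = \sum_jc_j^2t^j$. By induction, $\Sigma^\ell(x,y) = \varsigma_\ell^2\rho_\ell(x^Ty)$, where $\varsigma_\ell>0$ and $\rho_\ell$ is a probability generating function. Its mean $\rho_\ell'(1)$ is finite because $\sum_jjc_j^2 = \E\varrho'(g)^2$. If $\sigma$ is not even, then $\rho_\ell$ has a positive coefficient of odd index. If $\sigma$ is neither even nor odd and $\ell \ge 1$, it has positive coefficients of both parities.

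\begin{proof}[Proof of Lemma \ref{lemma:kink}]
Let $\rho = \rho_{L-1}$ and $\varsigma = \varsigma_{L-1}$, and let $c_j$ be the Hermite coefficients of $\sigma'(\varsigma\,\cdot)$. Then $\Gamma = \varsigma^2\sum_jc_j^2\rho^{j+1}$.

After $s$ integrations by parts, the squared $j$th coefficient of $z_+^{s-1}$ is a constant multiple of $\mathrm{He}_{j-s}(0)^2/j!$, where $\mathrm{He}_n$ is the monic Hermite polynomial. For even $j-s$, this is $\sim j^{-s-1/2}$. The function $\sigma_1'$ has $s$ weak derivatives of polynomial growth, so its squared coefficients with $j \ge J$ sum to $O(J^{-s})$. Hence, for large $J$,
\[
  \sum_{J\le j\le2J}c_j^2 \gtrsim J^{1/2-s}.
\]
The function $\rho^{j+1}$ generates a sum of $j+1$ i.i.d.\ variables with finite positive mean. By the law of large numbers, this sum is $\sim j$ with probability tending to one. Since $|\rho(-1)|<1$, each parity has probability tending to $1/2$. So in the power series of $\Gamma$, the coefficients of $(x^Ty)^N$ with $N \sim J$ and a prescribed parity of $N$ sum to $\gtrsim J^{1/2-s}$.

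All kernels $(x^Ty)^N$ are positive semi-definite. If $N-i \ge 0$ is even, the Funk-Hecke formula gives their eigenvalue on the harmonics of degree $i$ as
\[
  C_d\,\frac{N!}{2^N\left(\frac{N-i}2\right)!\left(\frac{N+i+d-2}2\right)!}.
\]
By Stirling's formula, this is $\sim N^{-D/2}$ for $N \ge (1+i)^2$. We choose $J = C(1+i)^2$ with $C$ large. Then the eigenvalue of $\Gamma$ in degree $i$ is $\gtrsim J^{1/2-s-D/2} \sim (1+i)^{-(2s+d-2)}$, which is the claim.
\end{proof}

\end{document}
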